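# Ordered Weighted $\ell_1$ Subspace Clustering via Spherical Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the guarantees of Oswal and Nowak for subspace clustering by ordered weighted $\ell_1$ (OWL) regression. The idea is to study the residual of the regression. If too few coefficients share the largest magnitude, then the residual points to a spherical cap that contains almost no data. A union bound rules this out, and the same bound limits the size of the residual, as needed to exclude false discoveries. Random geometric graphs are not used. The proof also lowers the leading factor in the sample size from $\Delta^{-d}$ to $\Delta^{-(d+1)/2}$, where $d$ is the subspace dimension and $\Delta$ is the slope of the weights.

## 1 Introduction

In subspace clustering, one observes points from a union of unknown subspaces and must decide which points belong together. Sparse subspace clustering [3] does this by regressing each point on the others with an $\ell_1$ penalty. Oswal and Nowak [5] proposed the OWL penalty instead, so that one regression finds many points of the correct subspace. They give two guarantees. If the subspaces have small affinity, the regression selects no point from a wrong subspace. If the sample is also large, and the weights decrease along a ramp of length $r$, then at least $r$ coefficients share the largest magnitude.

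We prove both from three elementary lemmas, without invoking any result of the cited papers. The second guarantee, which is the central claim of [5], is obtained with absolute constants and a weaker sampling condition. The constant in the first depends on a lower bound $\rho_0>1$ for the number of points per dimension. This dependence is unstated in [5], and we show that it cannot be removed.

### 1.1 Relation to prior work

The only earlier proof known to us is that of [5]. For the second guarantee, it divides the sphere into patches and uses covering numbers and a Chernoff bound to argue that a random geometric graph is connected. It then propagates equality of coefficients through the graph by induction, using variants of the exchange lemmas of Figueiredo and Nowak [4]. Our main contribution is to replace this whole argument by an observation about one cap. The only probabilistic estimate it needs is already used for the first guarantee.

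For the first guarantee we keep the outline of Soltanolkotabi and Candès [6], as does [5]: solve the problem within the correct subspace, then test the residual against the other points. We bound the residual directly from optimality, as Wang and Xu [8] do for the Lasso. This removes the auxiliary equality-constrained program of [5] and its dual. A short moment calculation replaces the bilinear tail bound quoted there from [6].

The individual tools are known. Lemma 1 is a small part of the description of the OWL subdifferential [2]. Inequality (7) combines weak decomposability [7] with an averaging bound found in [9]. The counting argument in Lemma 2 is that of Alonso-Gutiérrez [1], and part (b) of that lemma is essentially the inradius bound of [1, 6]. We prove it with one cap estimate that serves all sample sizes and both theorems.

### 1.2 Review of OWL regression

For weights $w_1\ge\dots\ge w_N\ge0$ with $w_1>0$, the OWL norm is

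$$\Omega_w(\beta)=\sum_j w_j|\beta|_{[j]}=\max_\sigma\sum_j w_{\sigma(j)}|\beta_j|.\tag{1}$$

Here $|\beta|_{[1]}\ge\dots\ge|\beta|_{[N]}$ are the sorted magnitudes and $\sigma$ ranges over permutations. Let $X$ have unit columns $x_1,\dots,x_N$, and let $y=x_i$. A *solution* is a minimizer of

$$F(\beta)=\tfrac12\|y-X\beta\|^2+\Omega_w(\beta)\quad\text{subject to }\beta_i=0,$$

where $\|\cdot\|$ is the Euclidean norm. The *top cluster* of $\beta$ is $M(\beta)=\{j:|\beta_j|=\|\beta\|_\infty\}$. The *ramp weights* with parameters $\lambda,\Delta>0$ and integer $r\ge1$ are

$$w_j=\lambda+\Delta\max(r-j+1,\,0).$$

### 1.3 Orthogonal subspaces example

The idea is easiest to see for orthogonal subspaces and ramp weights. Then the residual $z$ of a solution lies in the subspace of $y$. Suppose that the top cluster has size $m<r$.

Shrinking a coefficient in the cluster saves penalty at rate $w_m$, so optimality forces $\|z\|\ge w_m$. Moving any other coefficient costs penalty at rate at most $w_{m+1}=w_m-\Delta$, so its column has correlation at most $w_m-\Delta$ with $z$. Since $\|z\|<1$, the cap of height $\Delta$ around $z/\|z\|$ contains at most $m$ of the regressors. A large random sample has no such cap.

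This cap has Euclidean radius $\sqrt{2\Delta}$, whereas the graph of [5] joins points within distance $\Delta$. That difference explains the better exponent.

## 2 Theoretical results

We fix the model, state the two theorems, and deduce them from three lemmas. The lemmas are proved in the Appendix.

### 2.1 Notation and model

We use the semi-random model of [5, 6]. There are $L\ge2$ fixed subspaces $\mathcal S_k\subseteq\mathbb R^n$ of dimensions $d_k$. The $N$ columns of $X$ are independent, and $N_k\ge1$ of them are uniform on the unit sphere of $\mathcal S_k$. The response $y=x_i$ is drawn from $\mathcal S_\ell$.

**Definition 1.** Let $\theta_a$, for $1\le a\le d_k\wedge d_\ell$, be the principal angles between $\mathcal S_k$ and $\mathcal S_\ell$. The *affinity* is given by

$$\operatorname{aff}(\mathcal S_k,\mathcal S_\ell)^2=\frac1{d_k\wedge d_\ell}\sum_a\cos^2\theta_a.$$

| Symbol | Meaning |
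|---|---|
| $d$, $\rho$ | $d=d_\ell$ and $\rho=N_\ell/d$ |
| $T$ | indices of the other $N_\ell-1$ points drawn from $\mathcal S_\ell$ |
| $O$ | indices of the $N-N_\ell$ points drawn from other subspaces |
| $\alpha$ | $\max_{k\ne\ell}\operatorname{aff}(\mathcal S_k,\mathcal S_\ell)$ |
| $\bar w$ | mean of $w_{N_\ell+1},\dots,w_N$ |

A nonzero coefficient is a *true discovery* if its index is in $T$, and a *false discovery* if it is in $O$. In [5] the sum defining $\bar w$ is divided by $N-N_\ell-1$. This affects the constant $\kappa_0$ below by at most a factor of two.

### 2.2 Main results

**Theorem 1.** *For every $\rho_0>1$ there is $\kappa_0>0$ with the following property. Suppose that $\rho\ge\rho_0$, $\bar w>0$ and*

$$\alpha\le\kappa_0\,\frac{\bar w}{w_1}\,\frac{\sqrt{\log\rho}}{\log N}.\tag{2}$$

*Then, with probability at least $1-N^{-2}-e^{-\sqrt{N_\ell d}}$, every solution is supported on $T$.*

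The failure probability allowed in [5] is the larger quantity $L(4N^{-2}+e^{-\sqrt{N_\ell d}})$. The conditions $\rho\ge\rho_0$ and $\bar w>0$ are not written there, but neither can be dropped. The first is inherited from the inradius bound of [6], whose constant depends on $\rho$, and Appendix D gives a counterexample without it. The second excludes degenerate ties. Under the $\ell_\infty$ penalty, for example, two points on an orthogonal line can take small cancelling coefficients at no cost.

The next theorem needs no added condition.

**Theorem 2.** *There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. Take ramp weights with $r\le N_\ell$, and let $0<\delta<1$. Suppose that (2) holds and*

$$N_\ell>\kappa_1\,\Delta^{-d}\log(\Delta^{-d}/\delta).\tag{3}$$

*Then, with probability at least $1-\delta-N^{-2}-e^{-\sqrt{N_\ell d}}$, every solution $\hat\beta$ has $|M(\hat\beta)|\ge r$. The same is true if (3) is replaced by*

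$$N_\ell>\kappa_1\,\Delta^{-(d+1)/2}\log(\Delta^{-d}/\delta).\tag{4}$$

When both conclusions hold, a nonzero solution makes at least $r$ true discoveries and no false ones.

Avoiding the graph also matters for the constants. With an absolute $\kappa_1$, condition (3) does not imply the connectivity asserted in [5, Lemma 4] (see Appendix D).

### 2.3 Proof of Theorem 1

The first lemma records what optimality says about the residual.

**Lemma 1.** *Let $\beta$ minimize $F$ among vectors supported on a set $J\not\ni i$, and put $z=y-X\beta$.*

*(a) For every $h$ supported on $J$, we have $\langle Xh,z\rangle\le\Omega_w(\beta+h)-\Omega_w(\beta)$. In particular, $|\langle x_j,z\rangle|\le w_1$ for $j\in J$.*

*(b) If $\beta\ne0$ and $m=|M(\beta)|$, then $|\langle x_j,z\rangle|\le w_{m+1}$ for $j\in J\setminus M(\beta)$, and*

$$\frac{w_1+\dots+w_m}{m}\le\|z\|<1.$$

The second says that random points reach every large pair of opposite caps.

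**Definition 2.** A collection of points in $\mathcal S_\ell$ is *$t$-spread* if, for every nonzero $v\in\mathcal S_\ell$, it contains a point $x$ with $|\langle x,v\rangle|\ge t\|v\|$. Let $\pi_s(t)$ be the probability that $s$ independent uniform unit vectors in $\mathcal S_\ell$ are not $t$-spread.

**Lemma 2.** *(a) For $0<t<1$ and $p=(1-t^2)^{(d-1)/2}e^{-t\sqrt d}$, we have $\pi_s(t)\le(4/p)^de^{-sp/2}$.*

*(b) For every $\rho_0>1$ there is $c>0$ such that, if $\rho\ge\rho_0$ and $t=c\sqrt{\min(1,(\log\rho)/d)}$, then $\pi_{N_\ell-1}(t)\le e^{-\sqrt{N_\ell d}}$.*

The third bounds correlations between different subspaces.

**Lemma 3.** *Let $u\in\mathcal S_\ell$ and $x\in\mathcal S_k$, with $k\ne\ell$, be independent uniform unit vectors. For every even $q\ge2$,*

$$\big(\mathbb E\langle x,u\rangle^q\big)^{1/q}\le\alpha\sqrt{q\min(1,q/d)}.$$

To prove the theorem, take $c,t$ from Lemma 2(b) and set $\kappa_0=c/14$. Let $\beta^*$ minimize $F$ among vectors supported on $T$. Its residual $z$ lies in $\mathcal S_\ell$. By Lemmas 1(a) and 2(b), we have $\|z\|\le w_1/t$ except with probability $e^{-\sqrt{N_\ell d}}$.

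The residual $z$ is unique, because the loss is strictly convex in $X\beta$. It is nonzero, because either $z=y$ or Lemma 1(b) applies. An orthogonal map of $\mathcal S_\ell$, applied to all $N_\ell$ of its points, preserves their law and moves $z$ by the same map. Hence $u=z/\|z\|$ is uniform, and it is independent of the points indexed by $O$.

Since $N\ge3$, there is an even $q\in[3\log N,5\log N]$. Apply Lemma 3, Markov's inequality and a union bound. Except with probability $Ne^{-q}\le N^{-2}$, every $j\in O$ satisfies

$$|\langle x_j,u\rangle|\le e\alpha\sqrt{q\min(1,q/d)}\le\frac{e\alpha qt}{c\sqrt{\log\rho}},\tag{5}$$

where the last step uses $q\ge\log\rho$. Multiplying by $\|z\|\le w_1/t$ and using (2), we get

$$|\langle x_j,z\rangle|\le\tfrac{5e}{14}\,\bar w<\bar w\qquad(j\in O).\tag{6}$$

Now let $\beta$ be any vector with $\beta_i=0$, and split it by support as $\beta_T+\beta_O$. In (1), assign the first $N_\ell$ weights optimally to $T\cup\{i\}$, and average over all assignments of the other weights to $O$. This gives

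$$\Omega_w(\beta)\ge\Omega_w(\beta_T)+\bar w\|\beta_O\|_1.\tag{7}$$

Use convexity of the loss and (7), and then Lemma 1(a) with $h=\beta_T-\beta^*$:

$$\begin{aligned}
F(\beta)&\ge\tfrac12\|z\|^2-\langle X(\beta-\beta^*),z\rangle+\Omega_w(\beta_T)+\bar w\|\beta_O\|_1\\
&\ge F(\beta^*)+\sum_{j\in O}\big(\bar w-|\langle x_j,z\rangle|\big)|\beta_j|.
\end{aligned}$$

By (6), no vector with $\beta_O\ne0$ is a solution. ∎

### 2.4 Proof of Theorem 2

Suppose that a solution $\hat\beta$, with residual $z$, has $m=|M(\hat\beta)|<r$. Then $\hat\beta\ne0$, since $M(0)$ contains every index. As $w_{m+1}=w_m-\Delta$, Lemma 1(b) gives

$$|\langle x_j,z\rangle|\le w_m-\Delta\le\|z\|-\Delta<(1-\Delta)\|z\|\qquad\big(j\in T\setminus M(\hat\beta)\big).\tag{8}$$

It also gives $1>(w_1+w_m)/2>(r+2)\Delta/2$, where $r\ge2$. We may therefore assume that

$$\Delta<\tfrac12\quad\text{and}\quad r<2/\Delta,$$

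since otherwise no such solution exists. In this range (3) implies (4), so we assume only (4).

Put $\Lambda=\log(\Delta^{-d}/\delta)\ge d\log2$. Then (4) gives $\rho>\kappa_1$. We take $\kappa_1\ge2$, so Theorem 1 applies with $\rho_0=2$ and $\bar w=\lambda$. On the event of that theorem, $z\in\mathcal S_\ell$.

Fix in advance $r$ disjoint blocks in $T$, each of size

$$s=\lfloor(N_\ell-1)/r\rfloor\ge N_\ell\Delta/2-1.$$

Because $m<r$, some block misses $M(\hat\beta)$. By (8), **that block is not $(1-\Delta)$-spread**. It remains to check that $r\,\pi_s(1-\Delta)\le\delta$.

For $t=1-\Delta$, the number $p\le1$ in Lemma 2(a) satisfies

$$p\ge(3\Delta/2)^{(d-1)/2}e^{-\sqrt d}\ge c_1d\,\Delta^{(d-1)/2}$$

with an absolute $c_1>0$, since $(3/2)^{d/2}$ grows faster than $de^{\sqrt d}$. Hence $N_\ell\Delta p\ge c_1\kappa_1d\Lambda$ by (4). Also, since $\Delta<1/2$, there is an absolute $C$ such that $(4/\Delta)(4/p)^d\le\Delta^{-Cd^2}\le e^{Cd\Lambda}$. Thus

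$$r\,\pi_s(1-\Delta)\le\frac4\Delta\Big(\frac4p\Big)^de^{-N_\ell\Delta p/4}\le e^{(C-c_1\kappa_1/4)d\Lambda}\le e^{-\Lambda}\le\delta$$

once $\kappa_1\ge4(C+1)/c_1$. ∎

## 3 Conclusion

Both guarantees for OWL subspace clustering rest on the absence of large empty caps. Applied to all points of the subspace, this property bounds the residual. Applied to $r$ disjoint blocks, it prevents the top cluster from having fewer than $r$ members. The second use needs no relation between neighboring points, and it works at sample sizes where the neighborhood graph is disconnected.

## References

[1] D. Alonso-Gutiérrez. About the isotropy constant of random convex sets. arXiv:0707.1570, 2007.

[2] M. Bogdan, X. Dupuis, P. Graczyk, B. Kołodziejek, T. Skalski, P. Tardivel and M. Wilczyński. Pattern recovery by SLOPE. arXiv:2203.12086, 2022.

[3] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. arXiv:1203.1005, 2012.

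[4] M. Figueiredo and R. Nowak. Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects. *AISTATS*, 2016.

[5] U. Oswal and R. Nowak. Scalable sparse subspace clustering via ordered weighted $\ell_1$ regression. arXiv:1807.03746, 2018.

[6] M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 40(4):2195–2238, 2012.

[7] S. van de Geer. Weakly decomposable regularization penalties and structured sparsity. arXiv:1204.4813, 2012.

[8] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. arXiv:1309.1233, 2013.

[9] X. Zeng and M. Figueiredo. The ordered weighted $\ell_1$ norm: atomic formulation, projections, and algorithms. arXiv:1409.4271, 2014.

## Appendix

Throughout, $\xi$ denotes one coordinate of a uniform unit vector in $\mathbb R^d$.

### A Proof of Lemma 1

(a) For $0<\tau\le1$, optimality and convexity give

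$$0\le\frac{F(\beta+\tau h)-F(\beta)}\tau\le-\langle Xh,z\rangle+\frac\tau2\|Xh\|^2+\Omega_w(\beta+h)-\Omega_w(\beta).$$

Let $\tau\to0$. For the second assertion, take $h=\pm e_j$ and use the triangle inequality.

(b) Write $M=M(\beta)$, and let $\epsilon>0$ be small enough that the perturbations below keep the $m$ largest magnitudes in $M$.

The coordinates outside $M$ then carry the weights $w_{m+1},\dots,w_N$. So $h=\pm\epsilon e_j$, for $j\in J\setminus M$, raises the penalty by at most $\epsilon w_{m+1}$. Part (a) gives $|\langle x_j,z\rangle|\le w_{m+1}$.

The choice $h=-\epsilon\sum_{j\in M}\operatorname{sign}(\beta_j)e_j$ lowers the penalty by $\epsilon(w_1+\dots+w_m)$, and $\|Xh\|\le\epsilon m$. Part (a) gives $w_1+\dots+w_m\le m\|z\|$.

Finally, $\frac12\|z\|^2<F(\beta)\le F(0)=\frac12$. ∎

### B Proof of Lemma 2

We first show that $\mathbb P(|\xi|\ge t)\ge p$. This is clear for $d=1$. For $d\ge2$, the density of $|\xi|$ at $a\in(0,1)$ is proportional to $(1-a^2)^{(d-3)/2}$. The Möbius substitution $a=(t+b)/(1+tb)$ maps $(0,1)$ onto $(t,1)$, with

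$$1-a^2=\frac{(1-t^2)(1-b^2)}{(1+tb)^2},\qquad\frac{\mathrm da}{\mathrm db}=\frac{1-t^2}{(1+tb)^2}.$$

Therefore

$$\mathbb P(|\xi|\ge t)=(1-t^2)^{(d-1)/2}\;\mathbb E(1+t|\xi|)^{-(d-1)}.\tag{9}$$

The expectation is at least $\mathbb Ee^{-td|\xi|}\ge e^{-t\sqrt d}$, by Jensen's inequality and $\mathbb E|\xi|\le d^{-1/2}$. This proves the claim.

Now take $s\ge d$ random points $x_1,\dots,x_s$. Almost surely they span $\mathcal S_\ell$, so

$$\{v\in\mathcal S_\ell:|\langle x_j,v\rangle|\le1\text{ for all }j\le s\}$$

is a bounded polytope. If the points are not $t$-spread, it contains a vector of norm greater than $1/t$, and hence a vertex $v$ of such norm. Each vertex is determined by $d$ linearly independent equations $\langle x_j,v\rangle=\pm1$. Fix these indices and signs, and condition on the $d$ points. Each remaining point must satisfy $|\langle x_j,v/\|v\|\rangle|<t$, which happens independently with probability at most $1-p$. A union bound gives

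$$\pi_s(t)\le2^d\binom sd(1-p)^{s-d}.\tag{10}$$

(a) By the binomial theorem, $\binom sd(p/2)^d(1-p)^{s-d}\le(1-p/2)^s\le e^{-sp/2}$. Insert this in (10). For $s<d$ the claimed bound exceeds $1$.

(b) Take $c\le1/2$. Then $1-t^2\ge e^{-2t^2}$, so

$$p\ge e^{-dt^2-t\sqrt d}\ge\rho^{-\eta},\qquad\eta=c^2+c/\sqrt{\log\rho_0}.$$

If $N_\ell\ge d+2$, then $N_\ell-1-d\ge d(\rho-1)/2$, and (10) gives

$$\pi_{N_\ell-1}(t)^{1/d}\le2e\rho\,(1-\rho^{-\eta})^{(\rho-1)/2}.$$

We need the right side to be at most $e^{-\sqrt\rho}$. For $\eta\le1/4$ it is at most $2e\rho\exp(-\frac12(\rho-1)\rho^{-1/4})$, which suffices for all $\rho$ above an absolute constant $\rho_1$. For $\rho_0\le\rho\le\rho_1$ it tends to zero uniformly as $c\to0$. So a small $c$ works for all $\rho\ge\rho_0$.

The remaining case $N_\ell=d+1$ occurs only for the finitely many $d\le1/(\rho_0-1)$. For each of these, $\pi_d(t)\to0$ as $t\to0$, because $d$ random points span almost surely. Decreasing $c$ covers them as well. ∎

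### C Proof of Lemma 3

Writing a standard Gaussian vector as its length times an independent uniform direction gives

$$\mathbb E\xi^q=\prod_{a=0}^{q/2-1}\frac{1+2a}{d+2a}\le\min(1,q/d)^{q/2}.\tag{11}$$

Let $P$ be the orthogonal projection onto $\mathcal S_k$. In a basis of principal vectors of $\mathcal S_\ell$, we have $\|Pu\|^2=\sum_au_a^2\cos^2\theta_a$. Condition on $u$ and apply (11) in dimension $d_k$. Then apply the triangle inequality in $L^{q/2}$ and (11) in dimension $d$:

$$\big(\mathbb E\langle x,u\rangle^q\big)^{2/q}\le\frac q{d_k}\big(\mathbb E\|Pu\|^q\big)^{2/q}\le\frac q{d_k}\min(1,q/d)\sum_a\cos^2\theta_a\le\alpha^2q\min(1,q/d).\qquad∎$$

### D Two remarks on the constants

Neither remark is used in the proofs above.

**Condition (3) does not imply connectivity.** Fix $\kappa_1$ and $\Delta,\delta\in(0,1)$. Let $N_\ell$ be the least integer satisfying (3), and let $d\to\infty$. By (9) with $t=1-\Delta^2/2$, two points lie within distance $\Delta$ with probability at most $\Delta^{d-1}(1-\Delta^2/4)^{(d-1)/2}$. The expected degree of a given point is therefore at most a constant times $d(1-\Delta^2/4)^{d/2}$. So the point is isolated with probability tending to one.

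**No single $\kappa_0$ serves all $\rho>1$ in Theorem 1.** Fix $\kappa_0$ and let $d$ be large. Take $L=2$, $N_\ell=d+1$, and all weights equal to $\lambda$. Let the other subspace be a line with unit direction $x'$, carrying two points and placed so that (2) is an equality. Then $K=\sqrt d/\alpha$ has order $d\log d$. Let $\beta^*,z,u$ be as in Section 2.3. Lemma 1(a) with $h=-\beta^*$ gives

$$\|z\|\ge\langle y,z\rangle\ge\langle X\beta^*,z\rangle\ge\lambda\|\beta^*\|_1.$$

The points indexed by $T$ almost surely form a basis of $\mathcal S_\ell$. As $\lambda\to0$, the vector $\beta^*$ tends to the coordinate vector $b$ of $y$ in this basis. For fixed $j\in T$ we have $b_j=\langle y,\nu\rangle/\langle x_j,\nu\rangle$, where $\nu\in\mathcal S_\ell$ is a unit normal to the other basis vectors. This is a ratio of two independent copies of $\xi$. The density of $\sqrt d\,\xi$ is bounded below on $[-2,2]$, uniformly for large $d$, so $\mathbb P(|b_j|>K)\gtrsim1/K$. Hence $\mathbb P(\|z\|>\lambda K)\gtrsim1/K$ for small enough $\lambda$.

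By rotation invariance, $u$ is independent of $\|z\|$, and $|\langle x',u\rangle|\ge\alpha/\sqrt d$ with probability bounded below. Thus $|\langle x',z\rangle|>\lambda$ with probability $\gtrsim1/(d\log d)$. On this event, Lemma 1(a) shows that no solution is supported on $T$. The failure probability allowed in [5] is only of order $d^{-2}$.
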